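# Online Learning from Expert Advice: Two Outcomes Are the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster predicts a sequence of outcomes with the help of $n$ experts, the best of whom makes at most $b$ mistakes. We prove that, for all $n$ and $b$, the minimax expected number of mistakes is exactly the same for every number $d\ge2$ of possible outcomes. Likewise, any concave guarantee that can be met in binary prediction can be met, unchanged, in multiclass prediction. We then let the outcomes lie in an arbitrary metric space of diameter one, with distance as the loss. There the minimax regret is $1+o(1)$ times that of binary prediction whenever $n+b\to\infty$, uniformly over all such spaces.

## 1 Introduction

Consider three forecasters, each advised by $n$ experts. The first must say every day whether it will rain. The second must name the winner of a race with a hundred runners. The third must predict the whole finishing order, and pays the fraction of pairs that he ranks incorrectly. Each knows that some expert will accumulate a loss of at most $b$, while the advice and the outcomes are otherwise adversarial. We ask whether the second and third forecasters face a harder problem than the first.

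The first problem is binary prediction with expert advice [LW94, Vo90]. Let $\kappa(\eta)=2\ln\frac{2}{1+e^{-\eta}}$. The classical bound on the expected loss is
$$
B(n,b):=\inf_{\eta>0}\frac{\eta b+\ln n}{\kappa(\eta)}\;\le\; b+\sqrt{b\ln n}+\log_4 n; \tag{1}
$$
see [Vo90] and [CFHHSW97, Section 4.4]. The binary problem was studied further in [CFHW96, ALW06, MS10]. In [FHMM23] its value was characterized as half the largest average depth of a suitable binary tree.

In the hedge setting, the losses of the experts are arbitrary numbers in $[0,1]$. The corresponding bound is $b+\sqrt{2b\ln n}+\ln n$ [FS97], and the larger constants are necessary [Vo98].

Multiclass prediction lies between these two settings. Brânzei and Peres [BP18] showed that its value equals the binary one when there is a perfect expert. For $b>0$ they extended (1) to any number of outcomes, and matched it within $O(b)$ by a binary adversary when $b$ is at most a small multiple of $\log n$. Their exact recursion for the value maximizes over divisions of the experts into any number of groups. This leaves open whether a third outcome ever helps the adversary.

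There are reasons to expect that it might. Replacing a round with three opinions by two binary rounds charges some experts twice. Moreover, when the number of rounds is fixed, extra outcomes do help: a single round with $n$ distinct opinions forces regret $1-1/n$, compared with $1/2$ in the binary case.

### 1.1 Our Results

Let $\ell_d(n,b)$ be the minimax expected number of mistakes when there are $d$ possible outcomes. Throughout, $b$ is a nonnegative integer. Our main result is that a third outcome never helps.

**Theorem 1 (Exact Equivalence).** *For all $n\ge1$, $b\ge0$ and $d\ge2$,*
$$\ell_d(n,b)=\ell_2(n,b).$$
*The same holds when each expert has its own integer budget of mistakes. The value is also unchanged if the experts are randomized, meaning that each announces a distribution on the outcomes and is charged its probability of being wrong.*

Thus every upper bound or exact evaluation of the binary value holds for all $d$. The proof needs no formula for this value. It shows that the probability the forecaster must give to the opinion of a group of experts is a superadditive function of the group.

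The argument also applies when $b$ is unknown. Call a function $G:[0,\infty)^n\to\mathbb R$ *achievable* if some forecaster has, after every finite play, expected loss at most $G(L_1,\dots,L_n)$, where $L_i$ is the total loss of expert $i$.

**Theorem 2 (Unknown Number of Mistakes).** *Let $G$ be concave and nondecreasing. If $G$ is achievable for binary prediction, then it is achievable for every $d$, even with randomized experts.*

This covers $G=\min_i G_i(L_i)$ with each $G_i$ concave and nondecreasing, such as small-loss bounds with a prior on the experts.

Next let the predictions and outcomes lie in a metric space $(Y,\rho)$, with loss $\rho$. We say that $Y$ has *diameter one* if its largest distance exists and equals $1$. Examples are an interval with the absolute loss, distributions with total variation distance, and strings or rankings with normalized Hamming, edit or Kendall distance. Write $\ell_Y(n,b)$ for the minimax loss. The triangle inequality alone gives the binary constants.

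**Theorem 3 (Upper Bound for Metric Losses).** *For every metric space $Y$ of diameter one,*
$$\ell_Y(n,b)\le B(n,b)\le b+\sqrt{b\ln n}+\log_4n .$$

The bound $B(n,b)$ is not tight for a fixed number of experts. The next theorem compares $\ell_Y$ with the true binary value.

**Theorem 4 (Universality).** *There is an absolute constant $C$ such that, for every metric space $Y$ of diameter one and every $n\ge2$, we have $\ell_Y(n,b)\ge\ell_2(n,b)$ and*

1. $\ell_Y(n,b)-\ell_2(n,b)\le C\big(1+\sqrt{b/\ln n}\big)\ln\big(2+\min\{b,\ln n\}\big)$ *for $b\ge0$;*
2. $\ell_Y(n,b)-\ell_2(n,b)\le C\sqrt n\,(b\ln b)^{1/4}$ *for $b\ge2$.*

*Consequently, uniformly in $Y$,*
$$\frac{\ell_Y(n,b)-b}{\ell_2(n,b)-b}\longrightarrow1\qquad\text{as } n+b\to\infty .$$

We do not know whether the equality $\ell_Y(n,b)=\ell_2(n,b)$ holds exactly for every $Y$.

### 1.2 Further Related Work

The closest works are [BP18] and [FHMM23]. Our rule for turning a potential into a multiclass prediction is that of the abstract theorem in [BP18]. The new point is that the exact binary value is a valid potential. For $d=2$, the splitting game below is a variant of the tree characterization in [FHMM23].

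Real-valued advice under a mistake budget was studied in [MS10], and the hedge game with a loss budget was solved in [AWY08]. For a fixed horizon, explicit optimal constants have been found for small numbers of experts (see, e.g., [GPS16, CD26]). For hypothesis classes, [AB26] showed that the order of the optimal regret does not depend on the number of labels. Metric losses were studied in statistical learning [CK22], and exponential weights in geodesic spaces under convexity assumptions [Pa21].

Section 7 uses minimax duality as in [AABR09]. It also smooths a value function by convolution, as in [Kr97], with noise similar to that of [KV05].

## 2 Preliminaries

In each round the adversary announces the advice $e_1,\dots,e_n\in Y$. The forecaster picks a finitely supported distribution on $Y$, and the adversary then reveals an outcome $y$. The forecaster pays his expected distance to $y$, and expert $i$ pays $\rho(e_i,y)$. The adversary may play any finite number of rounds, but must leave some expert within its budget. Multiclass prediction is the case $Y=[d]$ with all nonzero distances equal to $1$.

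We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[n]$, and $\mathbf 1=\mathbf 1_{[n]}$.

**Definition 1 (State).** The *state* is the vector $x$ in which $x_i$ is one plus the remaining budget of expert $i$. We call $x_i$ its number of *lives*. The expert is *alive* if $x_i\ge1$, and the state is *live* if some expert is alive.

The usual initial state is $(b+1)\mathbf 1$. We write $\ell_Y(x)$ for the minimax loss from a live state $x$.

**Definition 2 (Successor).** For $S\subseteq[n]$, let $x^S=x-\mathbf 1_{[n]\setminus S}$. This is the next state if exactly the experts in $S$ are correct.

**Definition 3 (Splitting Game).** Start from $x\in\mathbb Z^n$. In each round the adversary divides the experts into two sides, one of which may be empty. A fair coin selects a side, and every expert on it loses a life. Let $U(x)$ be the supremum, over strategies, of the expected number of rounds until no expert is alive.

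Under any strategy, the mistakes of a given expert are independent fair coin flips. Its expected lifetime is therefore $2x_i^+$, and
$$2\max_i x_i^+\le U(x)\le2\sum_i x_i^+.$$
The function $U$ is nondecreasing and depends only on the living experts. For live $x$, conditioning on the first round gives
$$
U(x)=1+\max_{S\subseteq[n]}\tfrac12\big[U(x^S)+U(x^{[n]\setminus S})\big]. \tag{2}
$$
Suppose a strategy produces states $X_t$ that are live at all times before a stopping time $\theta$. By (2) and optional stopping,
$$
U(x)\ge\mathbb E\,[\theta+U(X_\theta)]. \tag{3}
$$
Equality holds for an *optimal strategy*, that is, one that always plays a maximizer in (2).

When all experts have one life, it is optimal to halve the survivors as evenly as possible [BP18]. Indeed, with $m$ experts the probability that someone survives $t$ rounds is at most $\min\{1,m2^{-t}\}$. Halving attains this bound, because the number $M_t$ of survivors is then $m2^{-t}$ rounded up or down, and has mean $m2^{-t}$.

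**Example 1.** We list only the living experts. We have $U(1)=2$, $U(2)=4$, $U(1,1)=3$ and $U(1,1,1)=7/2$. Using (2) and monotonicity gives the following bounds, in order.

| State | Sides | Successors | $U$ is at least |
|---|---|---|---|
| $(2,1)$ | $(2)$, $(1)$ | $(2)$, $(1,1)$ | $9/2$ |
| $(2,1,1)$ | $(2)$, $(1,1)$ | $(2)$, $(1,1,1)$ | $19/4$ |
| $(2,2)$ | $(2)$, $(2)$ | $(2,1)$ twice | $11/2$ |
| $(2,2,2)$ | $(2,2)$, $(2)$ | $(2,2,1)$, $(2,1,1)$ | $6$ |
| $(2,2,1,1)$ | $(2,1)$, $(2,1)$ | $(2,1,1)$ twice | $23/4$ |
| $(2,2,2,1,1)$ | $(2,2,1)$, $(2,1)$ | $(2,2,1,1)$, $(2,1,1,1)$ | $25/4$ |

## 3 Properties of the Splitting Game

The function $U$ is not convex: giving a large group its first life can be worth much more than giving it a second. In this section we prove a substitute for convexity. Adding a life to every member of a group gains at least twice what is lost by removing a life from a random half of it.

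Let $u_m=U(1,\dots,1)$ and $v_m=U(2,\dots,2)$, each with $m$ experts.

**Lemma 1.** *If $N$ has the distribution $\mathrm{Bin}(m,1/2)$, then $v_m-u_m\ge2\,(u_m-\mathbb E\,u_N)$.*

*Proof.* The case $m=0$ is trivial. Run the halving strategy on $m\ge1$ experts with one life, and independently mark each expert with probability $1/2$. Given the marks, the same splits form a strategy for the unmarked experts alone. Given the play, the probability that all $M_t$ survivors are marked is $2^{-M_t}$. Hence
$$u_m-\mathbb E\,u_N\le c_m:=\mathbb E\sum_{t:\,M_t\ge1}2^{-M_t}.$$
Here $c_1=1$, and $c_m=2^{-m}+\frac12(c_{\lfloor m/2\rfloor}+c_{\lceil m/2\rceil})$ for $m\ge2$. So $c_2=c_3=5/4$. By Example 1, $v_1-u_1=2$ and $v_m-u_m\ge5/2$ for $m=2,3$. This proves the lemma for $m\le3$.

For $m\ge4$, the sequence $M_t$ decreases strictly until the first time $\theta$ with $M_\theta\le3$, and $M_\theta\in\{2,3\}$. Therefore
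$$c_m\le\tfrac54+\sum_{j\ge4}2^{-j}=\tfrac{11}8 .$$
Now play the same splits until time $\theta$, with every expert starting from two lives. At time $\theta$ there are $M_\theta$ experts with two lives. At least two others made their first mistake in the last round, and so have one life. We have $u_m=\mathbb E[\theta+u_{M_\theta}]$, so (3) and Example 1 give
$$v_m-u_m\ge\min\Big\{\tfrac{23}4-3,\ \tfrac{25}4-\tfrac72\Big\}=\tfrac{11}4\ge2c_m. \qquad\square$$

The next lemma transfers this inequality to every state and every group.

**Lemma 2.** *Let $x\in\mathbb Z^n$ and $A\subseteq[n]$, and let $R$ be a uniformly random subset of $A$. Then*
$$U(x+\mathbf 1_A)+2\,\mathbb E\,U(x-\mathbf 1_R)\ge3\,U(x).$$
*In particular, taking $|A|=1$, the function $U$ is convex in each coordinate separately.*

*Proof.* Play an optimal strategy from $x$, independently of $R$, and let $X_t$ be the states. Let $\theta\ge0$ be the first time at which every living expert belongs to $A$ and has exactly one life. Let $M\ge0$ be the number of living experts at that time. Then
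$$U(x)=\mathbb E\,[\theta+u_M].$$

Use the same splits from $x+\mathbf 1_A$. The states $X_t+\mathbf 1_A$ are live before time $\theta$, and at time $\theta$ there are $M$ experts with two lives. By (3),
$$U(x+\mathbf 1_A)\ge\mathbb E\,[\theta+v_M].$$

Use the same splits from $x-\mathbf 1_R$. For $t<\theta$, the state $X_t$ has either a living expert outside $A$ or an expert with at least two lives. Thus $X_t-\mathbf 1_R$ is live. At time $\theta$, the number $N$ of its living experts has the distribution $\mathrm{Bin}(M,1/2)$ given $M$. So
$$\mathbb E\,U(x-\mathbf 1_R)\ge\mathbb E\,[\theta+u_N].$$
The claim follows from these three relations and Lemma 1, applied conditionally on $M$. $\square$

## 4 Lower Bounds

The splitting game ends with no expert alive, which the adversary in the prediction game must avoid. Avoiding it costs two rounds in expectation.

**Lemma 3.** *For every live $x\in\mathbb Z^n$ and every $Y$ of diameter one, $\ell_Y(x)\ge U(x)/2-1$.*

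*Proof.* Fix two points at distance $1$. The adversary plays an optimal splitting strategy, lets the two sides recommend these two points, and chooses the outcome by the coin. By the triangle inequality, each round costs the forecaster at least $1/2$ in expectation.

The adversary stops at the first time $\theta$ when the next round could eliminate all remaining experts. At that time all living experts have one life and the optimal split puts them on the same side. So (2) reads $U(X_\theta)=1+U(X_\theta)/2$, which gives $U(X_\theta)=2$. By the equality case of (3), $\mathbb E\,\theta=U(x)-2$. Truncating the play after a large number of rounds loses arbitrarily little. $\square$

The next two estimates are used only for Theorem 4. The first is effective when there are many experts.

**Lemma 4.** *Let $n\ge2$ and $\omega=1+\sqrt{b/\ln n}$. Then*
$$\ell_2(n,b)\ge B(n,b)-O\big(\omega\ln(2+\min\{b,\ln n\})\big).$$

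*Proof.* Write $B=B(n,b)$. For $b=0$ we have $B=\log_4n$ and $u_n\ge\log_2n$, so Lemma 3 applies. Assume $b\ge1$. For real $t\ge2b$ let
$$I(t)=\sup_{\eta>0}\big(t\kappa(\eta)/2-\eta b\big)=t\cdot\mathrm{KL}(b/t\,\|\,1/2).$$
This function is convex, with $I(2b)=0$ and $I(2B)\le\ln n$. By (1), $0<2B-2b\le2\omega\ln n$. Hence
$$I(t)\le\ln n-\frac{2B-t}{2\omega}\qquad\text{for }2b\le t\le2B.$$

Let $\pi_t=\mathbb P(\mathrm{Bin}(t,1/2)\le b)$. For integers $t\ge2b$, Stirling's formula gives $\pi_t\ge(8b)^{-1/2}e^{-I(t)}$. The inequality of Zubkov and Serov [ZS13] gives $\pi_t\ge\Phi(-\sqrt{2I(t)})$, where $\Phi$ is the standard normal distribution function. Together they yield $\pi_t\ge e^{-I(t)}/K$ for $2b\le t\le2B$, with $2\le K=O(\sqrt{1+\min\{b,\ln n\}})$.

Use uniformly random splits, so that the experts err independently. The probability that nobody is alive after $t$ rounds is $(1-\pi_t)^n$. For $2b\le t<2B$ it is at most
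$$\min\{1,\,1/(n\pi_t)\}\le\min\{1,\,Ke^{-(2B-t)/(2\omega)}\},$$
and these terms sum to $O(\omega\ln K)$. For $t<2b$ we have $1-\pi_t\le1/2$, so Hoeffding's inequality bounds the probability by $2^{1-n}e^{-(2b-t)^2/(4b)}$. These terms sum to $O(2^{-n}\sqrt b)=O(\omega)$.

Thus $U((b+1)\mathbf 1)\ge2B-O(\omega\ln K)$, and Lemma 3 completes the proof. $\square$

For few experts we compare with a game of fixed length. Define functions on $\mathbb R^n$ by
$$h_0(x)=\max_ix_i,\qquad h_{k+1}(x)=\max_{v\in\{\pm1/2\}^n}\tfrac12\big[h_k(x+v)+h_k(x-v)\big].$$
By induction, $h_k$ is convex, is nondecreasing in $x$ and in $k$, and satisfies $h_k(x+t\mathbf 1)=h_k(x)+t$. By convexity, the maximum may be taken over all of $[-1/2,1/2]^n$.

Let $r(k)=h_k(0)$. This is the largest value of $\mathbb E\max_i(k/2-L_i)$ after $k$ rounds of splitting. Since $h_j(x)\le h_0(x)+r(j)$, the function $r$ is subadditive. The maximal inequality for subgaussian variables gives $r(k)\le\sqrt{k\ln n}$. For $n\ge2$, two experts who always disagree give $r(k)=\Omega(\sqrt k)$.

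**Lemma 5.** *Let $\Delta=4\sqrt{b\ln b}$ and $k_0=\lfloor2(b-\Delta)\rfloor$. If $b$ exceeds an absolute constant, then $\ell_2(n,b)\ge b+r(k_0)-1$.*

*Proof.* Play the strategy attaining $r(k_0)$ from $(b+1)\mathbf 1$, and let $X$ be the state after $k_0$ rounds. By Hoeffding's inequality for a single expert, $X$ fails to be live with probability at most $e^{-\Delta^2/b}=b^{-16}$. On that event $\max_iX_i\le0$. Since $U(X)\ge2\max_iX_i$,
$$U((b+1)\mathbf 1)\ge\mathbb E\big[k_0+2\max_iX_i\big]-k_0b^{-16}\ge2b+2r(k_0).$$
Now apply Lemma 3. $\square$

## 5 Abstract Theorem

We now show that a potential for binary prediction is also a potential for multiclass prediction, provided it satisfies the inequality of Lemma 2.

**Theorem 5 (Abstract Theorem).** *Let $\mathcal D$ be $\mathbb Z^n$ or $(-\infty,0]^n$, and let $\mathcal L\subseteq\mathcal D$ be closed upwards in $\mathcal D$. Let $f:\mathcal D\to\mathbb R$ be nondecreasing and have the following properties.*

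1. *Splitting: $f(x)\ge1+\frac12\big[f(x^S)+f(x^{[n]\setminus S})\big]$ for all $x\in\mathcal L$ and $S\subseteq[n]$.*
2. *Weak convexity: $f(x+\mathbf 1_A)+2\,\mathbb Ef(x-\mathbf 1_R)\ge3f(x)$ whenever $x+\mathbf 1_A\in\mathcal D$, where $R$ is a uniformly random subset of $A$.*

*Then for every $d$, every $x\in\mathcal L$ and any advice in $[d]^n$, the forecaster has a prediction whose expected loss is at most $\frac12[f(x)-f(x')]$ whenever the next state $x'$ lies in $\mathcal L$.*

*Proof.* For $S\subseteq[n]$ define
$$p(S)=1-\tfrac12\big[f(x)-f(x^S)\big].$$
By monotonicity, $p(S)\le1$. We claim that if $S,S'$ are disjoint and $x^S,x^{S'}\in\mathcal L$, then
$$p(S\cup S')\ge p(S)+p(S'). \tag{4}$$

Let $A=[n]\setminus(S\cup S')$ and let $R$ be a uniformly random subset of $A$. The state $x^{S\cup S'}=x-\mathbf 1_A$ lies in $\mathcal L$. Apply the splitting property there, with sides $S\cup R$ and $S'\cup(A\setminus R)$. The successors are $x^S-\mathbf 1_{A\setminus R}$ and $x^{S'}-\mathbf 1_R$. Since $A\setminus R$ has the same law as $R$,
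$$f(x^{S\cup S'})\ge1+\tfrac12\,\mathbb Ef(x^S-\mathbf 1_R)+\tfrac12\,\mathbb Ef(x^{S'}-\mathbf 1_R).$$
Next apply the splitting property at $x$ twice, once with sides $S\cup A$ and $S'$, and once with sides $S'\cup A$ and $S$. Averaging the two inequalities gives
$$f(x)\ge1+\tfrac14\big[f(x^S+\mathbf 1_A)+f(x^{S'})+f(x^{S'}+\mathbf 1_A)+f(x^S)\big].$$
Adding the last two displays and using weak convexity,
$$
\begin{aligned}
f(x)+f(x^{S\cup S'})&\ge2+\tfrac14\sum_{P\in(S,S')}\Big[f(x^P)+f(x^P+\mathbf 1_A)+2\,\mathbb Ef(x^P-\mathbf 1_R)\Big]\\
&\ge2+f(x^S)+f(x^{S'}).
\end{aligned}
$$
This is (4).

Let $A_j$ be the set of experts recommending outcome $j$. Let $J$ be the set of $j$ with $x^{A_j}\in\mathcal L$ and $p(A_j)>0$. If $J$ is nonempty, repeated use of (4) gives
$$\sum_{j\in J}p(A_j)\le p\Big(\bigcup_{j\in J}A_j\Big)\le1.$$
So the forecaster can give every $j\in J$ probability at least $p(A_j)$. If the outcome is any $j$ with $x^{A_j}\in\mathcal L$, his expected loss is then at most $1-p(A_j)=\frac12[f(x)-f(x^{A_j})]$. $\square$

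## 6 Algorithm and Upper Bound

Applying the abstract theorem to $U$ gives the following algorithm.

> **Optimal Multiclass Forecaster**
>
> *Input:* a live state $x\in\mathbb Z^n$ and the sets $A_1,\dots,A_d$ of experts recommending each outcome.
>
> 1. Compute $U(x)$ and each $U(x^{A_j})$ from the two-sided recursion (2).
> 2. Give outcome $j$ probability $\max\{0,\ 1-\frac12[U(x)-U(x^{A_j})]\}$.
> 3. Assign any remaining probability arbitrarily.

*Proof of Theorem 1.* By (2) and Lemma 2, Theorem 5 applies to $f=U$, with $\mathcal L$ the set of live states. Thus in each round
$$\text{expected loss}\le\tfrac12\big[U(x)-U(x')\big]. \tag{5}$$
This also holds if $x'$ is not live, since then $U(x')=0$ and $U(x)\ge2$. The final state of a legal play is live, so $U\ge2$ there. Summing (5) from any initial state $x$ and using Lemma 3 gives
$$\ell_d(x)=U(x)/2-1\qquad\text{for every }d\ge2 .$$

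Now allow randomized experts, so that states are real vectors. Given $x$, round its coordinates independently to adjacent integers, obtaining $X$ with $\mathbb EX=x$. Set $\widetilde U(x)=\mathbb E\,U(X)$. If $x$ is live then $X$ is always live, so $\widetilde U(x)\ge2$.

In each round the forecaster draws $X$ and, independently, one recommendation from the distribution of each expert. He then uses the algorithm above. Fix the outcome, and let $\xi_i$ indicate that the recommendation drawn for expert $i$ is wrong. By (5), the expected loss is at most $\frac12[\widetilde U(x)-\mathbb E\,U(X-\xi)]$.

The coordinates of $X-\xi$ are independent integers whose means form the true next state $x'$. Among integer random variables with a given mean, the one supported on two adjacent integers minimizes the expectation of every convex function. By Lemma 2 we may make this replacement one coordinate at a time, which gives $\mathbb E\,U(X-\xi)\ge\widetilde U(x')$.

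So (5) holds for $\widetilde U$. From an integer initial state $x$, the total loss is again at most $U(x)/2-1$. $\square$

*Proof of Theorem 2.* On $\mathcal D=\mathcal L=(-\infty,0]^n$ define
$$f(x)=\sup\,\mathbb E\big[\theta-2G(L(\theta)-x)\big].$$
The supremum is over splitting strategies and bounded stopping times $\theta$, and $L(\theta)$ is the vector of mistakes made in the first $\theta$ rounds.

Each round of splitting costs any binary forecaster $1/2$ in expectation. Since $G$ is achievable, $f(0)\le0$. The function $f$ is nondecreasing and at least $-2G(-x)$, so it is finite. It has the splitting property, because one may play any split first and then continue nearly optimally.

As a supremum of convex functions, $f$ is convex. The random point that equals $x+\mathbf 1_A$ with probability $1/3$, and $x-\mathbf 1_R$ otherwise, has mean $x$. So Jensen's inequality gives weak convexity.

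Apply Theorem 5 in each round at the state $x=-L$, where $L$ is the current vector of losses. For randomized experts, sample their recommendations first. By convexity of $f$, the one-round bound is preserved. The total expected loss is at most $\frac12[f(0)-f(-L)]\le G(L)$. $\square$

## 7 Upper Bounds for Metric Losses

Fix the advice $e_1,\dots,e_n\in Y$. For a random outcome $y$ with finite support, write
$$z_i=\rho(e_i,y),\qquad\mu_i=\mathbb Ez_i,\qquad\mu=\min_i\mu_i,\qquad\lambda=\min\{\mu,1/2\}.$$
We use the minimax theorem in the following form.

**Lemma 6.** *Let $Y'\subseteq Y$ and $\varphi:Y'\to\mathbb R$. Suppose $\mathbb E\varphi(y)\ge\mu$ for every finitely supported random $y$ in $Y'$. Then some probability vector $q$ satisfies $\sum_iq_i\rho(e_i,y)\le\varphi(y)$ for all $y\in Y'$.*

*Proof.* For finite $Y'$ this is von Neumann's theorem. The general case follows by compactness of the simplex. $\square$

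The triangle inequality enters the upper bounds only through the next lemma. It says that when the best expected loss is small, the losses of the good experts lie in a short interval.

**Lemma 7.** *There is a random variable $c\in[\lambda,1-\lambda]$ such that $|z_i-c|\le\lambda+(\mu_i-\mu)$ for all $i$.*

*Proof.* If $\mu\ge1/2$, take $c=1/2$. Otherwise $\lambda=\mu$. For every outcome,
$$|z_i-z_j|\le\rho(e_i,e_j)\le\mu_i+\mu_j .$$
So the intervals $[z_i-\mu_i,z_i+\mu_i]$ intersect pairwise. Each also meets $[\mu,1-\mu]$, because $z_i\in[0,1]$ and $\mu_i\ge\mu$. Finitely many pairwise intersecting intervals have a common point, which we take as $c$. $\square$

### 7.1 Many Experts

**Lemma 8.** *For every probability vector $\alpha$ and every $\eta>0$,*
$$-\mathbb E\ln\sum_i\alpha_ie^{-\eta z_i}\ge\kappa(\eta)\,\mu .$$

*Proof.* Write $\kappa=\kappa(\eta)$, and suppose first that $\mu\ge1/2$. We have $e^{-\eta z}\le1-(1-e^{-\eta})z$ on $[0,1]$. By Jensen's inequality, the left side is at least $\psi(\mu)$, where $\psi(s)=-\ln(1-(1-e^{-\eta})s)$. The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(1/2)=\kappa/2$. Hence $\psi(\mu)\ge\kappa\mu$.

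Now suppose $\mu<1/2$. Put $\tau=\tanh(\eta/2)$, so that $e^{\kappa/2}=1+\tau$ and $e^{\kappa/2-\eta}=1-\tau$. We claim that for all real numbers with $0\le\mu\le c\le1-\mu$ and $z\ge0$,
$$e^{\kappa c-\eta z}\le1+\kappa(c-\mu)+2\tau\big(\max\{\mu,|z-c|\}-z\big). \tag{6}$$

As a function of $z$, the left side is convex and decreasing. The right side is affine on $[0,c-\mu]$ and on $[c-\mu,c+\mu]$, and constant afterwards. So it suffices to check $z=0$, $z=c-\mu$ and $z=c+\mu$. At these points the last parenthesis equals $c$, $2\mu-c$ and $-c$, respectively.

In each of the three cases, the left side is convex and the right side is affine in $(\mu,c)$. It therefore suffices to check the vertices of the triangle in which $(\mu,c)$ lies.

- At $(0,0)$, both sides equal $1$.
- At $(1/2,1/2)$, both sides equal $1+\tau$ for $z=0$, and $1-\tau$ for $z=1$.
- At $(0,1)$, we need $(1+\tau)^2\le1+\kappa+2\tau$ and $1-\tau^2\le1+\kappa-2\tau$. Both follow from $\kappa=2\ln(1+\tau)\ge2\tau-\tau^2\ge\tau^2$.

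This proves (6). With $c$ from Lemma 7 we have $\max\{\mu,|z_i-c|\}\le\mu_i$, and so $\mathbb Ee^{\kappa c-\eta z_i}\le1+\kappa(\mathbb Ec-\mu)$ for every $i$. Using $\ln s\le s-1$,
$$\kappa\,\mathbb Ec+\mathbb E\ln\sum_i\alpha_ie^{-\eta z_i}\le\sum_i\alpha_i\,\mathbb Ee^{\kappa c-\eta z_i}-1\le\kappa(\mathbb Ec-\mu). \qquad\square$$

*Proof of Theorem 3.* Fix $\eta>0$. Let $Z=\sum_ie^{-\eta L_i}$, where $L_i$ is the current loss of expert $i$, and let $\alpha_i=e^{-\eta L_i}/Z$. By Lemmas 6 and 8, the forecaster can follow a random expert so that, for every outcome, his expected loss is at most the decrease in $(\ln Z)/\kappa(\eta)$. Initially $Z=n$, and at the end $Z\ge e^{-\eta b}$. So his total loss is at most $(\eta b+\ln n)/\kappa(\eta)$. $\square$

### 7.2 Few Experts

We smooth the functions $h_k$ of Section 4 to obtain a potential that is valid in every metric space. In the next lemma, $x$ plays the role of a vector of regrets.

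**Lemma 9.** *Let $0<\varepsilon\le1/5$ and $a=e^{3\varepsilon}$, and let $\Gamma$ be exponential with mean $1/\varepsilon$. There is a function $F:\mathbb R^n\times[0,\infty)\to\mathbb R$ such that*
$$F(x,T)\ge\max_ix_i,\qquad F(0,T)\le2n/\varepsilon+a\,\mathbb E\,r(\lfloor T+\Gamma\rfloor),$$
*and, for any advice, any finitely supported random outcome and any $T\ge2\mu$,*
$$\mathbb E\,F(x+\mu\mathbf 1-z,\ T-2\mu)\le F(x,T).$$

*Proof.* Let $W$ be the sum of a standard Gaussian vector and an independent vector with density proportional to $e^{-\varepsilon\|\cdot\|_\infty}$. The norm of the second vector has a Gamma distribution with mean $n/\varepsilon$, so $\mathbb E\|W\|_\infty\le2n/\varepsilon$. Define
$$g_k(x)=a\,\mathbb E\,h_k\big((x+W)/a\big),\qquad D_k=g_{k+1}-g_k\ge0,\qquad F(x,T)=\mathbb E\,g_{\lfloor T+\Gamma\rfloor}(x).$$
The first two claims follow from $h_0\le h_k\le h_0+r(k)$ and $\mathbb EW=0$.

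Each $g_k$ is smooth, convex and nondecreasing, and $g_k(x+t\mathbf 1)=g_k(x)+t$. Hence $q=\nabla g_k(x)$ is a probability vector.

The density of $W$ changes by a factor of at most $e^\varepsilon$ under a shift of sup norm at most $1$. The same is therefore true of the convolution of this density with any nonnegative function. It follows that each of
$$D_k,\qquad\partial_ig_k,\qquad v^{\mathsf T}\nabla^2g_k\,v$$
changes by a factor of at most $e^\varepsilon$ under such a shift. For the last two, apply the observation to the first and second difference quotients of $h_k$, which are nonnegative, and take limits.

*The change in $x$.* Let $v\in[-1/2,1/2]^n$. Since $a<2$, the definition of $h_{k+1}$ and Taylor's formula give
$$D_k(x)\ge\tfrac12\big[g_k(x+av)+g_k(x-av)\big]-g_k(x)\ge\tfrac12a^2e^{-\varepsilon}\,v^{\mathsf T}\nabla^2g_k(x)\,v .$$
Any $w\in[-\lambda,\lambda]^n$ has the form $2\lambda v$, and $(2\lambda)^2\le2\lambda$. Consequently
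$$g_k(x-w)-g_k(x)+q\cdot w\le\tfrac12e^\varepsilon\,w^{\mathsf T}\nabla^2g_k(x)\,w\le2\lambda e^{-4\varepsilon}D_k(x).$$

Take $c$ from Lemma 7. Write $z-c\mathbf 1=w+\xi$, where $w_i$ is $z_i-c$ truncated to $[-\lambda,\lambda]$. Then $|\xi_i|\le\mu_i-\mu$. The segment from $x-w$ to $x-w-\xi$ stays within sup distance $1$ of $x$, so on it $|\partial_ig_k-q_i|\le q_i$. Thus
$$g_k(x-w-\xi)\le g_k(x-w)-q\cdot\xi+\sum_iq_i(\mu_i-\mu).$$
Let $x'=x+\mu\mathbf 1-z$, so that $g_k(x')=\mu-c+g_k(x-w-\xi)$. The last two displays give
$$g_k(x')\le g_k(x)+\sum_iq_i(\mu_i-z_i)+2\lambda e^{-4\varepsilon}D_k(x).$$
The sum has mean zero. Averaging over the outcome and over $k=\lfloor T+\Gamma\rfloor$,
$$\mathbb E\,F(x',T)\le F(x,T)+2\lambda e^{-4\varepsilon}\,\mathbb E\,D_{\lfloor T+\Gamma\rfloor}(x). \tag{7}$$

*The change in $T$.* For each fixed outcome,
$$F(x',T)-F(x',T-2\lambda)=\sum_{k\ge0}\mathbb P\big(T-2\lambda+\Gamma<k+1\le T+\Gamma\big)\,D_k(x').$$
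For $k\ge\lfloor T\rfloor$, the probability here is at least
$$2\lambda\varepsilon e^{-\varepsilon(k+2-T)}\ge2\lambda e^{-2\varepsilon}\,\mathbb P(\lfloor T+\Gamma\rfloor=k).$$
Also $D_k(x')\ge e^{-\varepsilon}D_k(x)$. So the difference is at least $2\lambda e^{-3\varepsilon}\,\mathbb E\,D_{\lfloor T+\Gamma\rfloor}(x)$, which covers the error term in (7). Finally, $F$ is nondecreasing in $T$ and $\mu\ge\lambda$. $\square$

**Lemma 10.** *Suppose $b$ exceeds an absolute constant and $2\le n\le\sqrt b$. Let $\Delta=4\sqrt{b\ln b}$ and $T_0=2(b+\Delta)+2$. Then $\ell_Y(n,b)\le b+F(0,T_0)+1$.*

*Proof.* A *random play* is a finite tree in which each internal node specifies the advice and a finitely supported law for the outcome, and all states reached are live. Let $\Lambda_t$ be the sum of the values of $\mu$ over its first $t$ rounds, and let $\Lambda$ be the final sum. Let $V(x)\ge0$ be the supremum of $\mathbb E\Lambda$ over random plays from the live state $x$.

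The function $V$ is nondecreasing, and $V(x)\ge\mu+\mathbb E\,V(x-z)$ for every legal first round. Suppose $V((b+1)\mathbf 1)$ is finite. Applying Lemma 6 in each round to $\varphi=V(x)-V(x-z)$, on the set of legal outcomes, gives $\ell_Y(n,b)\le V((b+1)\mathbf 1)$. It remains to bound $\mathbb E\Lambda$ for a random play from $(b+1)\mathbf 1$.

Let $L(t)$ be the vector of losses after $t$ rounds. Stop when the play ends or when $\Lambda_t$ first exceeds $b+\Delta$. By Lemma 9, until that time
$$F\big(\Lambda_t\mathbf 1-L(t),\ T_0-2\Lambda_t\big)$$
is a supermartingale. It is at least $\Lambda_t-\min_iL_i(t)\ge\Lambda_t-b$. Hence
$$\mathbb E\min\{\Lambda,b+\Delta\}\le b+F(0,T_0).$$

For the remainder, set $s=\sqrt{(\ln b)/b}\le1/2$ and $\eta=-\ln(1-s)\le s+s^2$. In each round $\mathbb Ee^{-\eta z_i}\le1-s\mu_i\le e^{-s\mu}$. So $\sum_ie^{s\Lambda_t-\eta L_i(t)}$ is a supermartingale, and $\mathbb Ee^{s\Lambda}\le ne^{\eta b}$. Therefore
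$$\mathbb E(\Lambda-b-\Delta)^+\le s^{-1}ne^{s^2b-s\Delta}=s^{-1}nb^{-3}\le1. \qquad\square$$

*Proof of Theorem 4.* Lemma 3 and the identity $\ell_2(x)=U(x)/2-1$ from Section 6 give $\ell_Y\ge\ell_2$. Part 1 follows from Theorem 3 and Lemma 4.

For $b\ge2$, the bound in part 1 is $O(\sqrt b)$. This implies part 2 when $n>\sqrt b$ or $b$ is bounded. In the remaining case, take
$$\varepsilon=\frac{\sqrt n}{5\,(b\ln b)^{1/4}}\le\frac15 .$$
We have $T_0-k_0\le4\Delta+3$. Combine Lemmas 5, 9 and 10 with the subadditivity of $r$ and the bound $r(k)\le\sqrt{k\ln n}$. This gives
$$\ell_Y(n,b)-\ell_2(n,b)\le2+\frac{2n}\varepsilon+(a-1)\sqrt{2b\ln n}+a\sqrt{(4\Delta+3+1/\varepsilon)\ln n}.$$
Since $a-1=O(\varepsilon)$, every term is $O(\sqrt n\,(b\ln b)^{1/4})$. This proves part 2.

For the last assertion it suffices, by passing to subsequences, to consider two cases.

- If $b$ is bounded and $n\to\infty$, then $\ell_Y-\ell_2$ is bounded by part 1, while $\ell_2(n,b)\ge u_n/2-1\to\infty$.
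- If $b\to\infty$, then $\ell_2(n,b)-b=\Omega(\sqrt b)$ by Lemma 5. The difference $\ell_Y-\ell_2$ is $o(\sqrt b)$ uniformly in $n$ and $Y$, by part 2 when $n\le b^{1/4}$ and by part 1 when $n>b^{1/4}$.

In both cases the ratio tends to $1$. $\square$
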